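# MAC Wiretap Channels with Confidential and Open Messages: A Short Proof of the K-User Achievable Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the achievable region established by Xu, Wong, and Caire for the $K$-user discrete memoryless (DM) multiple access wiretap (MAC-WT) channel, in which every user sends a secret message and an open message. Their proofs obtain the rates of the 'garbage' messages by combining Fourier-Motzkin elimination with induction on $K$, and need a separate reduction when some rate bounds are clipped at zero. We replace both steps with one elementary lemma. The users raise their rates in turn until a constraint stops them, and intersecting two tight constraints shows that the resulting rates protect the secret messages. A standard random code then completes the argument. The proof is self-contained, holds for any $K$, any finite alphabets, and any product input distribution, and gives strong secrecy. As usual, rate tuples on the boundary of the region are reached in the limit.

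## I. Introduction

Physical layer security uses the noise of a channel, rather than a shared key, to keep messages from an eavesdropper (Eve). In the classical scheme [3], [4], the transmitter adds a random 'garbage' message. Its rate must be high enough to confuse Eve and low enough for the legitimate receiver (Bob) to decode. With one transmitter, these two requirements define an interval. With $K$ transmitters, each must hold for every subset of users, and showing that they are compatible becomes the main part of the achievability proof.

We first review work on channels with secret messages only. Strong secrecy for two users was studied in [5], and secrecy exponents for $K$ users in [6]. Chen, Koyluoglu, and Vinck [7] used submodular inequalities to control the Fourier-Motzkin elimination for $K$ users. In quantum multiple access problems, Chou [8] and later Wakakuwa [9] chose the auxiliary rates by quoting a separation result for submodular functions, of the kind proved by Frank [10].

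Open messages were considered by Tekin and Yener [11], and a corrected region was given in [12]. Xu, Wong, and Caire enlarged this region and proved it for every $K$ in [1, Theorem 2], and later established it under strong secrecy in [2, Theorem 3]. To our knowledge, these are the only proofs of the full statement. Both have three main parts:

1. They show that garbage rates exist, by Fourier-Motzkin elimination inside an induction on $K$.
2. They treat rate bounds whose argument is negative by embedding the region in one with fewer protected users.
3. They bound the leakage, through the mean and variance of a list size in [1] and through resolvability in variational distance in [2].

This paper gives a shorter proof of the same theorem, with the following contributions.

- We prove one lemma that does the work of the first two parts. It constructs the garbage rates in a single pass over the users, with no elimination and no induction on $K$. Clipped bounds are absorbed by an additive constant, so they require no case distinction. The existence theorem [1, Theorem 1] is the case in which this constant is zero.
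- We deduce the whole region, including its convex hull, under a secrecy criterion that implies those of both [1] and [2]. Reliability and secrecy follow from the same averaging identity.

The region itself is due to [1], and our tools are classical. Taking unions and intersections of tight sets is standard in polymatroid theory [13]. The leakage estimate follows the Jensen-inequality method of Hayashi [14], [15] and of Hou and Kramer [16]; see [6], [17] for multiuser settings. Our contribution is the formulation and direct proof of Lemma 1, and the resulting route to the theorem. None of the cited results is assumed in the proofs.

*Notations:* The set of users is $\mathcal K=\{1,\dots,K\}$, and $\overline{\mathcal A}=\mathcal K\setminus\mathcal A$. We write $X_{\mathcal A}=(X_k)_{k\in\mathcal A}$ and, for a real vector $a$, $a(\mathcal A)=\sum_{k\in\mathcal A}a_k$. Vectors are compared componentwise, $[x]^+=\max(x,0)$, and $\log$ has base 2. A set function $h$ is submodular if $h(\mathcal A\cup\mathcal B)+h(\mathcal A\cap\mathcal B)\le h(\mathcal A)+h(\mathcal B)$ for all $\mathcal A,\mathcal B$, or equivalently if its increments $h(\mathcal A\cup\{k\})-h(\mathcal A)$, $k\notin\mathcal A$, are nonincreasing in $\mathcal A$. It is supermodular if $-h$ is submodular.

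## II. DM MAC-WT Channel

This section fixes the model and the secrecy criterion, and then states the result on garbage rates.

### A. Channel Model

The channel $p(y,z|x_{\mathcal K})$ is memoryless and has finite alphabets. User $k$ holds a secret message $M_k^{\rm s}\in\mathcal M_k^{\rm s}$ and an open message $M_k^{\rm o}\in\mathcal M_k^{\rm o}$. All messages are independent and uniform. In a code of length $n$, each user maps its two messages and some private randomness to an input $X_k^n$. Bob estimates all messages from $Y^n$, while Eve observes $Z^n$. The probability of error is

$$
P_{\rm e}=\Pr\{(\hat M_{\mathcal K}^{\rm s},\hat M_{\mathcal K}^{\rm o})\ne(M_{\mathcal K}^{\rm s},M_{\mathcal K}^{\rm o})\}. \tag{1}
$$

Suppose that the users outside a set $\mathcal K'\subseteq\mathcal K$ have no secret message, that is, $|\mathcal M_k^{\rm s}|=1$ for $k\notin\mathcal K'$. Following [1], we measure the leakage as if Eve knew their open messages:

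$$
\Gamma_{\mathcal K'}\triangleq I(M_{\mathcal K'}^{\rm s};Z^n|M_{\overline{\mathcal K'}}^{\rm o})\ \ge\ I(M_{\mathcal K}^{\rm s};Z^n). \tag{2}
$$

The inequality holds because the messages are independent, and it is an equality for $\mathcal K'=\mathcal K$.

A nonnegative tuple $(R^{\rm s},R^{\rm o})=(R_k^{\rm s},R_k^{\rm o})_{k\in\mathcal K}$ is *achievable with $\mathcal K'$* if, for every $\lambda\in(0,1)$, there is a sequence of such codes with $|\mathcal M_k^{\rm s}|\ge2^{n\lambda R_k^{\rm s}}$ and $|\mathcal M_k^{\rm o}|\ge2^{n\lambda R_k^{\rm o}}$ for all $k$ and all large $n$, and with

$$
\lim_{n\to\infty}P_{\rm e}=0,\qquad \lim_{n\to\infty}\Gamma_{\mathcal K'}=0. \tag{3}
$$

It is *achievable* if it is achievable with some $\mathcal K'$.

**Remark 1.** Reference [1] only asks that $\Gamma_{\mathcal K'}/n$ be small, and [2] asks that $I(M_{\mathcal K}^{\rm s};Z^n)\to0$. Condition (3) implies both. The factor $\lambda$ expresses the usual closure convention: the proof in [1] treats tuples inside the region, and [2] takes a closure explicitly. Some such convention is necessary, since even on a noisy binary symmetric channel the error probability cannot vanish at a rate exactly equal to a positive capacity [18].

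### B. Existence of the Garbage Rates

Fix $\mathcal K'\subseteq\mathcal K$ and $(X_{\mathcal K},Y,Z)\sim\prod_kp(x_k)\,p(y,z|x_{\mathcal K})$. For all subsets of $\mathcal K$, define

$$
f(\mathcal A)=I(X_{\mathcal A};Y|X_{\overline{\mathcal A}}),\qquad g(\mathcal B)=I(X_{\mathcal B};Z|X_{\overline{\mathcal K'}}). \tag{4}
$$

By the chain rule and the independence of the inputs, for $k\notin\mathcal A$,

$$
\begin{aligned}
f(\mathcal A\cup\{k\})-f(\mathcal A)&=I(X_k;Y,X_{\overline{\mathcal A\cup\{k\}}}),\\
g(\mathcal A\cup\{k\})-g(\mathcal A)&=\begin{cases}I(X_k;Z,X_{\mathcal A},X_{\overline{\mathcal K'}}),&k\in\mathcal K',\\0,&k\notin\mathcal K'.\end{cases}
\end{aligned} \tag{5}
$$

The first increment is nonnegative and nonincreasing in $\mathcal A$, and the second is nondecreasing in $\mathcal A$. Hence $f$ is nondecreasing and submodular, and $g$ is supermodular. Both vanish at $\emptyset$.

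**Theorem 1** ([1, Theorem 1])**.** *Suppose that a nonnegative rate tuple has $R_k^{\rm s}=0$ for $k\notin\mathcal K'$ and satisfies*

$$
R^{\rm s}(\mathcal S)+R^{\rm o}(\mathcal S\setminus\mathcal S')+R^{\rm o}(\mathcal T)\le f(\mathcal S\cup\mathcal T)-g(\mathcal S') \tag{6}
$$

*for all $\mathcal S'\subseteq\mathcal S\subseteq\mathcal K'$ and $\mathcal T\subseteq\overline{\mathcal K'}$. Then there are garbage rates $R_k^{\rm g}\ge0$, $k\in\mathcal K'$, such that, for all $\mathcal S\subseteq\mathcal K'$ and $\mathcal T\subseteq\overline{\mathcal K'}$,*

$$
\begin{aligned}
R^{\rm s}(\mathcal S)+R^{\rm o}(\mathcal S)+R^{\rm g}(\mathcal S)+R^{\rm o}(\mathcal T)&\le f(\mathcal S\cup\mathcal T),\\
R^{\rm o}(\mathcal S)+R^{\rm g}(\mathcal S)&\ge g(\mathcal S).
\end{aligned} \tag{7}
$$

***Proof:*** See Appendix B. $\square$

The three index sets in (6) can be reduced to two. With $\mathcal A=\mathcal S\cup\mathcal T$ and $\mathcal B=\mathcal S'$, the inequality reads

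$$
R^{\rm s}(\mathcal A)+R^{\rm o}(\mathcal A\setminus\mathcal B)\le f(\mathcal A)-g(\mathcal B), \tag{8}
$$

where $\mathcal B\subseteq\mathcal A\cap\mathcal K'$. For an arbitrary $\mathcal B\subseteq\mathcal A$, replacing $\mathcal B$ by $\mathcal B\cap\mathcal K'$ leaves $g(\mathcal B)$ unchanged and cannot decrease the left side. We may therefore let (8) range over all $\mathcal B\subseteq\mathcal A\subseteq\mathcal K$. The same is true if $[\cdot]^+$ is applied to the right side.

The next lemma covers both versions. In it, $r_k$ plays the role of the sum of the open and garbage rates of user $k$.

**Lemma 1.** *Let $f$ and $g$ be any real functions on the subsets of $\mathcal K$ that vanish at $\emptyset$, with $f$ nondecreasing and submodular and $g$ supermodular. Let $s,o\in\mathbb R_+^K$ satisfy*

$$
s(\mathcal A)+o(\mathcal A\setminus\mathcal B)\le[f(\mathcal A)-g(\mathcal B)]^+,\quad\forall\,\mathcal B\subseteq\mathcal A\subseteq\mathcal K. \tag{9}
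$$

*Let $\mathcal D\subseteq\mathcal K$ maximize $g-f$, and put $\Delta=g(\mathcal D)-f(\mathcal D)\ge0$. Then there is a vector $r\ge o$ such that*

$$
s(\mathcal A)+r(\mathcal A)\le f(\mathcal A)\quad\text{and}\quad r(\mathcal A)\ge g(\mathcal A)-\Delta,\quad\forall\,\mathcal A\subseteq\mathcal K. \tag{10}
$$

*Moreover,*

$$
s(\mathcal D)=0\quad\text{and}\quad r(\mathcal S)\ge g(\mathcal S\cup\mathcal D)-g(\mathcal D),\quad\forall\,\mathcal S\subseteq\overline{\mathcal D}. \tag{11}
$$

***Proof:*** See Appendix A. $\square$

**Remark 2.** Frank's separation theorem [10] says that if a supermodular function lies below a submodular one and both vanish at $\emptyset$, then some function $\mathcal A\mapsto r(\mathcal A)$ lies between them. For $\Delta=0$, one could obtain (10) by applying it to $\max_{\mathcal B\subseteq\mathcal A}[g(\mathcal B)+o(\mathcal A\setminus\mathcal B)]$ and $f(\mathcal A)-s(\mathcal A)$, in the spirit of [8], [9]. That case is thus not new as a combinatorial fact. Quoting the theorem would, however, only move the difficulty elsewhere. Appendix A argues from the definition of submodularity, and treats every $\Delta$ at once.

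## III. Achievable Region of the DM MAC-WT Channel

We first explain how Lemma 1 deals with clipped bounds, and then state the main theorem.

### A. Role of the Constant $\Delta$

If $g(\mathcal S)>f(\mathcal S)$ for some $\mathcal S\subseteq\mathcal K'$, the two lines of (7) contradict each other. Other users may still have positive secret rates, so this situation cannot be ignored. It is the reason for the second part of the proofs in [1], [2].

Lemma 1 instead lowers all of the secrecy requirements by the same amount $\Delta$. The upper and lower bounds in (10) then meet at $\mathcal D$, so the users in $\mathcal D$ carry no secret message. For the functions in (4), the bound in (11) equals $I(X_{\mathcal S};Z|X_{\mathcal D},X_{\overline{\mathcal K'}})$. This is exactly the rate that the remaining users need against an Eve who is given the codewords of $\mathcal D\cup\overline{\mathcal K'}$.

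### B. Achievable Region

**Theorem 2** ([1, Theorem 2], [2, Theorem 3])**.** *Let $(X_{\mathcal K},Y,Z)\sim\prod_kp(x_k)\,p(y,z|x_{\mathcal K})$ and $\mathcal K'\subseteq\mathcal K$. Denote by $\mathscr R(X_{\mathcal K},\mathcal K')$ the set of nonnegative rate tuples with $R_k^{\rm s}=0$ for $k\notin\mathcal K'$ and*

$$
\sum_{k\in\mathcal S}R_k^{\rm s}+\sum_{k\in\mathcal S\setminus\mathcal S'}R_k^{\rm o}+\sum_{k\in\mathcal T}R_k^{\rm o}
\le\Big[I(X_{\mathcal S},X_{\mathcal T};Y|X_{\overline{\mathcal S\cup\mathcal T}})-I(X_{\mathcal S'};Z|X_{\overline{\mathcal K'}})\Big]^+ \tag{12}
$$

*for all $\mathcal S'\subseteq\mathcal S\subseteq\mathcal K'$ and $\mathcal T\subseteq\overline{\mathcal K'}$. Every tuple in $\mathscr R(X_{\mathcal K},\mathcal K')$ is achievable with $\mathcal K'$. Every tuple in the convex hull of the union of these sets, over all product input distributions and all $\mathcal K'$, is achievable.*

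***Proof:*** See Appendix C. $\square$

**Remark 3.** The table shows which parts of the original proof are replaced.

| Task | In [1] | Here |
|---|---|---|
| Finding garbage rates | Induction on $K$, elimination in four categories, redundancy proofs (Appendices A, B) | One pass over the users and one minimal counterexample |
| Handling $[\cdot]^+$ | Case distinction and an inclusion of regions (Appendices C-B, F) | The constant $\Delta$ |
| Bounding the leakage | Typical sets, mean and variance of a list size (Appendices D, E) | Jensen's inequality and one moment generating function |

## IV. Conclusions

We gave a short, self-contained proof of the Xu-Wong-Caire region for the $K$-user DM MAC-WT channel with secret and open messages, under strong secrecy. Its combinatorial content is a single lemma, which uses only the monotonicity and submodularity of Bob's bounds and the supermodularity of Eve's.

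## Appendix A: Proof of Lemma 1

For a vector $r\ge o$, define the submodular functions

$$
u(\mathcal A)=f(\mathcal A)-s(\mathcal A)-r(\mathcal A),\qquad v(\mathcal B)=r(\mathcal B)-g(\mathcal B)+\Delta.
$$

Our goal (10) is that $u\ge0$ and $v\ge0$. Call $r$ *admissible* if it satisfies the weaker conditions

$$
u(\mathcal A)\ge0\quad\text{and}\quad u(\mathcal A)+v(\mathcal B)\ge0,\quad\forall\,\mathcal B\subseteq\mathcal A\subseteq\mathcal K. \tag{13}
$$

A pair $(\mathcal A,\mathcal B)$ with $\mathcal B\subseteq\mathcal A$ is *tight* if $u(\mathcal A)+v(\mathcal B)=0$. Note that

$$
u(\mathcal A)+v(\mathcal B)=f(\mathcal A)-g(\mathcal B)+\Delta-s(\mathcal A)-r(\mathcal A\setminus\mathcal B). \tag{14}
$$

### A. Choice of $r$

The vector $r=o$ is admissible. Indeed, (9) with $\mathcal B=\emptyset$ gives $u\ge0$. For $\mathcal B\subseteq\mathcal A$ we have $f(\mathcal A)-g(\mathcal B)\ge f(\mathcal B)-g(\mathcal B)\ge-\Delta$. Hence $[f(\mathcal A)-g(\mathcal B)]^+\le f(\mathcal A)-g(\mathcal B)+\Delta$, and (14) is nonnegative by (9).

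Starting from $r=o$, raise $r_1,\dots,r_K$ in turn, each as far as admissibility allows. Raising $r_k$ lowers $u(\mathcal A)$ when $k\in\mathcal A$, lowers (14) when $k\in\mathcal A\setminus\mathcal B$, and leaves the other constraints unchanged. A constraint that has reached equality therefore stays at equality. So, for the final vector $r$,

$(*)$ *every $k$ belongs either to a set $\mathcal A$ with $u(\mathcal A)=0$, or to $\mathcal A\setminus\mathcal B$ for a tight pair $(\mathcal A,\mathcal B)$.*

### B. Proof of (10)

If $u(\mathcal A)=u(\mathcal A')=0$, then $u(\mathcal A\cup\mathcal A')+u(\mathcal A\cap\mathcal A')\le0$ by submodularity, so both terms vanish by (13). Since $u(\emptyset)=0$, there is a set $\mathcal U$ with $u(\mathcal U)=0$ that contains every zero of $u$. Applying (13) with $\mathcal A=\mathcal U$ gives

$$
v(\mathcal B)\ge0,\quad\forall\,\mathcal B\subseteq\mathcal U. \tag{15}
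$$

In the same way, if $(\mathcal A,\mathcal B)$ and $(\mathcal A',\mathcal B')$ are tight, then

$$
\big[u(\mathcal A\cup\mathcal A')+v(\mathcal B\cup\mathcal B')\big]+\big[u(\mathcal A\cap\mathcal A')+v(\mathcal B\cap\mathcal B')\big]\le0.
$$

Both brackets are nonnegative by (13), so $(\mathcal A\cap\mathcal A',\mathcal B\cap\mathcal B')$ is tight.

By (15), it suffices to show that $\mathcal U=\mathcal K$. Suppose not. By $(*)$ there is a tight pair $(\mathcal A,\mathcal B)$ with $\mathcal A\not\subseteq\mathcal U$; choose one with $|\mathcal B|$ smallest. Then $u(\mathcal A)>0$, so $v(\mathcal B)<0$, and (15) shows that there is some $k\in\mathcal B\setminus\mathcal U$. By $(*)$, we have $k\in\mathcal A'\setminus\mathcal B'$ for a tight pair $(\mathcal A',\mathcal B')$.

Now consider the tight pair $(\mathcal A\cap\mathcal A',\mathcal B\cap\mathcal B')$. Its first set contains $k$, so it is not contained in $\mathcal U$. Its second set is contained in $\mathcal B\setminus\{k\}$. This contradicts the choice of $(\mathcal A,\mathcal B)$ and proves (10).

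### C. Proof of (11)

At $\mathcal A=\mathcal D$, (10) gives

$$
s(\mathcal D)+r(\mathcal D)\le f(\mathcal D)=g(\mathcal D)-\Delta\le r(\mathcal D).
$$

Thus $s(\mathcal D)=0$ and $r(\mathcal D)=g(\mathcal D)-\Delta$. Subtracting the last equality from $r(\mathcal S\cup\mathcal D)\ge g(\mathcal S\cup\mathcal D)-\Delta$ gives (11). $\square$

## Appendix B: Proof of Theorem 1

As explained in Section II-B, (8) holds for all $\mathcal B\subseteq\mathcal A\subseteq\mathcal K$, so (9) holds with $s=R^{\rm s}$ and $o=R^{\rm o}$. Taking $\mathcal B=\mathcal A$ in (8) gives $g\le f$, so $\Delta=0$. Take $r$ from Lemma 1 and put $R_k^{\rm g}=r_k-R_k^{\rm o}$ for $k\in\mathcal K'$. Since $R^{\rm o}(\mathcal T)\le r(\mathcal T)$, (7) follows from (10). $\square$

## Appendix C: Proof of Theorem 2

Fix a tuple in $\mathscr R(X_{\mathcal K},\mathcal K')$ and $\lambda\in(0,1)$, and let $f,g$ be as in (4). By Section II-B, (9) holds for $(R^{\rm s},R^{\rm o})$. Put $s=\lambda R^{\rm s}$ and $o=\lambda R^{\rm o}$. For these vectors, each of the finitely many inequalities in (9) either has left side zero, or holds strictly with $f(\mathcal A)-g(\mathcal B)>0$. So for a small $\epsilon\in(0,1)$, (9) remains true when $f$ and $g$ are replaced by

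$$
f_\epsilon(\mathcal A)=(1-\epsilon)f(\mathcal A),\qquad g_\epsilon(\mathcal B)=g(\mathcal B)+\epsilon|\mathcal B|.
$$

Apply Lemma 1 to $f_\epsilon,g_\epsilon,s,o$ to obtain $r$ and $\mathcal D$, and let $\mathcal E=\mathcal D\cup\overline{\mathcal K'}$. Then $s(\mathcal E)=0$, and

$$
s(\mathcal A)+r(\mathcal A)\le(1-\epsilon)f(\mathcal A),\quad\forall\,\mathcal A\subseteq\mathcal K, \tag{16}
$$

$$
r(\mathcal S)\ge I(X_{\mathcal S};Z|X_{\mathcal E})+\epsilon|\mathcal S|,\quad\forall\,\mathcal S\subseteq\overline{\mathcal E}. \tag{17}
$$

Below, $p(y^n|x_{\mathcal A}^n)$ and $p(z^n|x_{\mathcal A}^n)$ denote the $n$-fold products of the conditional distributions induced by $\prod_kp(x_k)\,p(y,z|x_{\mathcal K})$.

### A. Coding Scheme

**Codebook generation.** An index of user $k$ is a triple $l_k=(m_k^{\rm s},m_k^{\rm o},m_k^{\rm g})$, whose entries take $\lceil2^{ns_k}\rceil$, $\lceil2^{no_k}\rceil$, and $\lceil2^{n(r_k-o_k)}\rceil$ values, respectively. There are at most $8\cdot2^{n(s_k+r_k)}$ indices, and only one if $s_k+r_k=0$. Each secret message corresponds to at least $2^{nr_k}$ indices. Draw all codewords $X_k^n(l_k)$ independently, each according to $\prod_{i=1}^np(x_{ki})$. For $l=(l_k)_{k\in\mathcal K}$, write $X_{\mathcal A}^n(l)=(X_k^n(l_k))_{k\in\mathcal A}$. The codebook is known to everyone.

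**Encoding.** User $k$ draws $M_k^{\rm g}$ uniformly, forms $L_k=(M_k^{\rm s},M_k^{\rm o},M_k^{\rm g})$, and sends $X_k^n=X_k^n(L_k)$. Let $L=L_{\mathcal K}$.

**Decoding.** Bob looks for the unique $l$ such that

$$
p(Y^n|X_{\mathcal K}^n(l))>2^{n(1-\epsilon/2)f(\mathcal A)}\,p(Y^n|X_{\overline{\mathcal A}}^n(l))\quad\text{for all }\mathcal A\text{ with }f(\mathcal A)>0, \tag{18}
$$

and reads the messages from it. If there is no such unique $l$, he declares an error.

Averaged over the codebook, $(X_{\mathcal K}^n,Y^n,Z^n)$ is i.i.d. with the law in the theorem. Given $\mathcal F=(L,X_{\mathcal K}^n,Y^n,Z^n)$, the codewords that were not sent are still independent with their original distributions. Hence, if $l$ agrees with $L$ exactly on the set of users $\mathcal G$,

$$
\mathbb E\big[\,p(W^n|X_{\mathcal K}^n(l))\,\big|\,\mathcal F\,\big]=p(W^n|X_{\mathcal G}^n),\qquad W\in\{Y,Z\}. \tag{19}
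$$

### B. Analysis of the Probability of Error

The mean of $\log\frac{p(Y|X_{\mathcal K})}{p(Y|X_{\overline{\mathcal A}})}$ is $f(\mathcal A)$. By the law of large numbers, $L$ satisfies (18) with probability tending to one.

Suppose that $l$ differs from $L$ exactly on $\mathcal A\ne\emptyset$. Then $f(\mathcal A)>0$, since otherwise (16) leaves each user in $\mathcal A$ with a single index. By (19) and Markov's inequality, $l$ satisfies (18) with probability at most $2^{-n(1-\epsilon/2)f(\mathcal A)}$. By (16), there are at most $8^K2^{n(1-\epsilon)f(\mathcal A)}$ such $l$. The union bound gives

$$
\mathbb E[P_{\rm e}]\le o(1)+8^K\sum_{\mathcal A:\,f(\mathcal A)>0}2^{-n\epsilon f(\mathcal A)/2}\longrightarrow0. \tag{20}
$$

### C. Analysis of the Information Leakage

First fix the codebook, and let $q$ denote the distributions induced by the code. The indices $L_{\mathcal E}$ determine $M_{\overline{\mathcal K'}}^{\rm o}$, and they are independent of $M_{\mathcal K}^{\rm s}$ because $s(\mathcal E)=0$. Therefore

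$$
\Gamma_{\mathcal K'}\le I(M_{\mathcal K}^{\rm s};Z^n,L_{\mathcal E})=I(M_{\mathcal K}^{\rm s};Z^n|L_{\mathcal E})\le\mathbb E\log\frac{q(Z^n|M_{\mathcal K}^{\rm s},L_{\mathcal E})}{p(Z^n|X_{\mathcal E}^n)}. \tag{21}
$$

The gap in the last step is the mean relative entropy between $q(\cdot|L_{\mathcal E})$ and $p(\cdot|X_{\mathcal E}^n)$, which is nonnegative.

The numerator in (21) is the average of $p(Z^n|X_{\mathcal K}^n(l))$ over all $l$ that carry the secret messages $M_{\mathcal K}^{\rm s}$ and have $l_{\mathcal E}=L_{\mathcal E}$. For $\mathcal S\subseteq\overline{\mathcal E}$, at most a fraction $2^{-nr(\mathcal S)}$ of these $l$ agree with $L$ exactly on $\mathcal E\cup\mathcal S$. We now average (21) over the codebook, apply Jensen's inequality given $\mathcal F$, and use (19). This gives

$$
\mathbb E[\Gamma_{\mathcal K'}]\le\mathbb E\log\Big(1+\sum_{\emptyset\ne\mathcal S\subseteq\overline{\mathcal E}}\Lambda_{\mathcal S}\Big),\qquad
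\Lambda_{\mathcal S}=2^{-nr(\mathcal S)}\,\frac{p(Z^n|X_{\mathcal E\cup\mathcal S}^n)}{p(Z^n|X_{\mathcal E}^n)}, \tag{22}
$$

where the term $1$ comes from $\mathcal S=\emptyset$.

We have $1+\sum_{\mathcal S}\Lambda_{\mathcal S}\le\prod_{\mathcal S}(1+\Lambda_{\mathcal S})$. Also, $(1+a)^t\le1+a^t\le e^{a^t}$ for $a\ge0$ and $0<t\le1$. Since $\Lambda_{\mathcal S}$ is a product of $n$ i.i.d. factors,

$$
\mathbb E[\Gamma_{\mathcal K'}]\le\frac{\log e}{t}\sum_{\emptyset\ne\mathcal S\subseteq\overline{\mathcal E}}\varphi_{\mathcal S}(t)^n,\qquad
\varphi_{\mathcal S}(t)=2^{-tr(\mathcal S)}\,\mathbb E\left[\Big(\frac{p(Z|X_{\mathcal E\cup\mathcal S})}{p(Z|X_{\mathcal E})}\Big)^{t}\right]. \tag{23}
$$

Each $\varphi_{\mathcal S}$ is a finite sum of exponentials in $t$, with $\varphi_{\mathcal S}(0)=1$. By (17),

$$
\varphi_{\mathcal S}'(0)=(\ln2)\,\big[I(X_{\mathcal S};Z|X_{\mathcal E})-r(\mathcal S)\big]<0.
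$$

A small fixed $t>0$ therefore makes every $\varphi_{\mathcal S}(t)<1$, and $\mathbb E[\Gamma_{\mathcal K'}]\to0$.

For each $n$, choose a codebook for which $P_{\rm e}+\Gamma_{\mathcal K'}$ does not exceed its mean. By (20) and (23), these codes satisfy (3), so the tuple is achievable with $\mathcal K'$.

### D. Time Sharing

Let a tuple be a finite convex combination, with weights $\alpha_i>0$, of tuples from sets $\mathscr R(X_{\mathcal K}^{(i)},\mathcal K_i')$. Given $\lambda\in(0,1)$, pick $\lambda'\in(\lambda,1)$. On a block of $\lfloor\alpha_in\rfloor$ channel uses, apply the code just constructed for the $i$-th tuple with the factor $\lambda'$. Use independent messages and randomness in different blocks, and send fixed symbols in the leftover channel uses.

For large $n$, the product message sets have the required sizes. The error probability is at most the sum of those of the blocks. Since the blocks are independent, $I(M_{\mathcal K}^{\rm s};Z^n)$ is the sum of the corresponding terms of the blocks, each of which vanishes by (2). The tuple is thus achievable with $\mathcal K'=\mathcal K$. $\square$
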